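# Optimal Lattice Quantization in Polynomial Time, for Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davies, Gurunathan, Moshrefi, Ashkboos and Alistarh used lattices to solve distributed mean estimation with an optimal $O(d\log q)$ bits per machine. Their optimal lattices for $\ell_1$ and $\ell_2$ come with no efficient encoder or decoder, and they left open whether efficient ones exist.

We answer this question for every norm on $\mathbb R^d$, given only an evaluation oracle. In randomized polynomial time we construct nested lattices, one within a constant factor of the optimal covering radius and the other within a constant factor of Minkowski's packing bound. They admit unbiased rounding and decoding in polynomial time on all inputs.

For random inputs we also attain the exact constant. Every norm ball nearly tiles space along a lattice in which points can be located in polynomial time. More generally, suppose that the difference $Z$ of two inputs and the desired quantization error $N$ have arbitrary log-concave laws. Then the optimal rate $h(Z+N)-h(N)$ is reached to within $\delta d$ in time $d^{O(1/\delta)}$. The main tool is a concentration inequality for conditional information that does not depend on the dimension of the conditioning variable.

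## 1 Introduction

In distributed mean estimation, $n$ machines hold vectors in $\mathbb R^d$ and must agree on an estimate of their average. Davies et al. [1] showed that the cost is governed by the distances between the inputs, however far they lie from the origin. A sender rounds its vector to a lattice point and transmits the coset of that point modulo a sublattice. The receiver selects the point of the coset that is close to its own vector.

Rounding requires a good covering, and decoding requires a good packing. Rogers [2] proved that every norm has a lattice that is both, but general algorithms for using such a lattice take exponential time. The efficient scheme in [1] therefore uses a randomly rotated cubic lattice. Under $\ell_2$ it loses a factor $\log(nd)$ in variance and can fail. Finding good lattices with efficient algorithms for $\ell_1$ and $\ell_2$ is posed as future work in [1, Section 6].

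**Contributions.** We show that efficient lattice quantization needs no property of the norm other than convexity.

- For every norm, we give a polynomial-time unbiased quantizer that reduces distance by a factor $q$ using $d\log_2q+O(d)$ bits. After a one-time randomized setup, it is correct on all inputs.
- For every norm, we give one lattice whose efficient rounding radius and efficient decoding radius, on random inputs, are within a factor arbitrarily close to $1$.
- For all log-concave laws of the input difference and the error, we attain the optimal number of bits per coordinate, up to any fixed $\delta>0$, in polynomial time.

### 1.1 Problem Definitions and Discussion

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with unit ball $K$. In MeanEstimation, machine $u$ holds $x_u$, and all machines know a bound $y\ge\max_{u,v}\|x_u-x_v\|$. They must output a common unbiased estimate of $\mu=\frac1n\sum_u x_u$.

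We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, and $A^\circ$ for the polar of $A$. Differential entropy $h$ is measured in nats.

**Computational model.** We count arithmetic operations on reals and oracle calls. A norm is given by an evaluation oracle and a number $L$ with $L^{-1}B_2\subseteq K\subseteq LB_2$.

A log-concave density proportional to $e^{-V}$ is given by an oracle for $V$. We assume that $V$ is convex and $L$-Lipschitz, and that $V(x)-V(0)\ge |x|/L-L$. Running times suppress polynomial factors in $\log L$.

**Known results used.** Here $c_0,C>0$ are absolute constants.

- **(F1)** A norm can be minimized over an affine subspace to additive error $\gamma$ in time $\mathrm{poly}(d,\log(1/\gamma))$ [3].
- **(F2)** A log-concave function given as above can be sampled within total variation $\gamma$, and integrated within relative error $\gamma$, in randomized time $\mathrm{poly}(d,1/\gamma)$ [4]. A convex body can be mapped linearly, in randomized polynomial time, so that its uniform distribution has covariance between $I/2$ and $I$ [4, 5]. Failure probabilities can be made exponentially small.
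- **(F3)** Every symmetric convex body $A\subset\mathbb R^m$ satisfies
$$(c_0/m)^m\le \operatorname{vol}(A)\operatorname{vol}(A^\circ)\le(C/m)^m,\qquad \operatorname{vol}(A)\ge c_0^m\sqrt{\det\operatorname{Cov}(A)}.$$
These are the Bourgain–Milman and Santaló inequalities [6] and the slicing theorem of Klartag and Lehec [7].
- **(F4)** (Prékopa–Leindler [6].) Fix $\lambda\in(0,1)$. If nonnegative functions satisfy $H(\lambda x+(1-\lambda)x')\ge F(x)^\lambda G(x')^{1-\lambda}$ for all $x,x'$, then $\int H\ge(\int F)^\lambda(\int G)^{1-\lambda}$.

### 1.2 Related Work

For general convex bodies, thin lattice coverings are known to exist [2, 8, 9]. Dadush [10] constructs good lattices for arbitrary norms in time $2^{O(d)}$. We know of no earlier polynomial-time encoder or decoder that comes within a constant factor of the volume bound for an arbitrary norm.

For $\ell_2$, Micciancio [11] asked for efficiently decodable lattices with a small ratio of covering radius to packing radius. Polynomial-time decoding has been achieved within factors $O(\log d)$ [12], $O(\sqrt{\log d})$ [13] and $(\log d)^{\epsilon+o(1)}$ [14] of Minkowski's bound. Efficient rotated modulo quantizers for Euclidean mean estimation appear in [15]. Our Lemma 7, which handles $\ell_1$ and $\ell_2$, combines the classical multilevel Construction D′ [16] with code concatenation. The passage to arbitrary norms iterates Milman's quotient-of-subspace theorem [6].

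Nested lattices attain the Gaussian rate with side information [17], and polar lattices give efficient optimal decoding for independent Gaussian noise [18]. Our exact results allow arbitrary log-concave dependence between coordinates. The algorithms adapt sequential decoding [19] and the likelihood encoder [20]. Their analysis extends the concentration of information for log-concave vectors [21, 22] to conditional densities.

## 2 Our Results

### 2.1 Worst-Case Inputs

**Theorem 1.** *There is a randomized polynomial-time algorithm that, given any norm, outputs lattices $\Lambda'\subseteq\Lambda$ of index $2^{O(d)}$. With probability at least $1-2^{-d^{1/3}}$, they have both of the following properties.*

1. *For every $x\in\mathbb R^d$, a polynomial-time procedure returns a random $z\in\Lambda$ with $\|z-x\|\le1$ and $\mathbf E z=x$.*
2. *For every integer $q\ge1$, the coset of $z\in\Lambda$ modulo $q\Lambda'$ has an efficiently computable label of $d\log_2q+O(d)$ bits. From this label and any $x$ with $\|z-x\|\le q$, a deterministic polynomial-time procedure recovers $z$.*

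Thus the translates of $K$ by $\Lambda$ cover space, and its translates by $\Lambda'$ are disjoint. Hence $\det\Lambda\le\operatorname{vol}(K)\le\det\Lambda'$, and both determinants are optimal up to a constant rescaling of the lattice.

The lattices approximate $\operatorname{vol}(K)$ within $2^{O(d)}$. No deterministic polynomial-time oracle algorithm can do this [23], so the setup must be randomized.

**Corollary 2.** *In every norm and for every integer $q\ge2$, MeanEstimation can be solved in polynomial time with error at most $y/q$ and $O(d\log q)$ bits per machine in expectation, once the machines share the lattices of Theorem 1.*

This matches the $\Omega(d\log q)$ lower bound of [1]. For the norms studied there, a special case of the construction is explicit and fast.

**Corollary 3.** *For norms invariant under permutations and sign changes of coordinates, including all $\ell_p$ norms, the setup in Theorem 1 can be made deterministic. Rounding, labeling and decoding then take $d\cdot\mathrm{polylog}(d)$ operations.*

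### 2.2 The Exact Constant

In the next two theorems, $\delta\in(0,1)$ and $c\ge1$ are fixed and $d$ is sufficiently large. Constants in running-time exponents may depend on $c$.

**Theorem 4.** *For every norm, one can sample a lattice $\Lambda$ with $\det\Lambda=\Theta(\operatorname{vol}K)$ for which each of the following tasks succeeds with probability at least $1-d^{-c}$.*

1. *Given $x$ uniformly distributed modulo $\Lambda$, find $z\in\Lambda$ with $\|z-x\|\le e^{\delta}$.*
2. *Given $z+w$, where $z\in\Lambda$ and $w$ is independent and uniform in $e^{-\delta}K$, find $z$.*

*The construction and both algorithms take time $d^{O(1/\delta)}$. The probability includes the choice of $\Lambda$.*

A shared random shift makes the first guarantee apply to any fixed input.

**Theorem 5.** *Let $Z$ and $N$ be independent log-concave vectors in $\mathbb R^d$, and suppose that $x_u-x_v$ is distributed as $Z$. There is a protocol with shared randomness and running time $d^{O(1/\delta)}$ in which $u$ sends one message of at most*
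$$\frac{h(Z+N)-h(N)}{\ln2}+\delta d$$
*bits, and $v$ outputs a vector $\hat x$. The law of $(x_u,x_v,\hat x-x_u)$ is within total variation $d^{-c}$ of that of $(x_u,x_v,N)$, where $N$ is independent of the inputs.*

For example, let $N$ have density proportional to $e^{-d\|x\|/\epsilon}$. This law maximizes entropy subject to $\mathbf E\|N\|\le\epsilon$. If $\mathbf E\|Z\|\le y$, the message therefore has at most $d\log_2(1+y/\epsilon)+\delta d$ bits.

### 2.3 Lower Bound

**Theorem 6.** *For large $d$, any one-message protocol with the guarantee of Theorem 5 needs $(h(Z+N)-h(N))/\ln2-O(\sqrt d)$ bits. This holds even with unlimited computation and total variation error $1/2$.*

## 3 Quantization Method

We first label the integer lattice so that $\ell_1$ errors can be corrected. We then find coordinates in which an arbitrary norm can be handled one nearly Euclidean block at a time.

### 3.1 Lattice Coloring

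**Lemma 7.** *For every $m$ there is a homomorphism $\sigma$ from $\mathbb Z^m$ to a finite abelian group, with $O(m)$-bit values, such that $v$ can be recovered from $\sigma(v)$ and any $\hat v\in\mathbb R^m$ with $\|v-\hat v\|_1\le3m$. It is constructed deterministically in polynomial time. Evaluation and recovery take $m\cdot\mathrm{polylog}(m)$ operations.*

*Proof.* We first build a binary parity-check matrix that corrects $t\le m/16$ errors and has $O(m(t/m)^{1/4})$ rows.

Put $\theta=\sqrt{t/m}$ and $k=\lceil\log_2(m+1)\rceil$. Divide the word into groups of $k$ bits, padding with zeros. Choose greedily a maximal binary linear code of length $k$ and distance greater than $2\lfloor\theta k\rfloor$. By maximality its covering radius is at most $2\theta k$. It therefore has at most $kH_2(2\theta)$ checks, where $H_2$ is binary entropy. Apply these checks to each group.

A lookup table then corrects every group containing at most $\theta k$ errors. At most $\lfloor\theta m/k\rfloor$ groups contain more. Regard the groups as elements of $\mathbb F_{2^k}$, and add $2\lfloor\theta m/k\rfloor$ Reed–Solomon checks to correct these remaining groups. The number of binary rows is at most $2mH_2(2\theta)+2\theta m=O(m\sqrt\theta)$. Fast Reed–Solomon algorithms give near-linear running time.

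For $0\le j\le\lceil\log_2(12m)\rceil$, let $M_j$ be this matrix for $t=12m/2^j$, or the identity matrix if $t>m/16$. Treat it as an integer matrix, and define
$$\sigma(v)=\big(M_jv\bmod 2^{j+1}\big)_j .$$
This takes $\sum_j(j+1)\,O(m2^{-j/4})=O(m)$ bits.

To recover $v$, round $\hat v$ to a nearest integer vector $\bar v$. Then $w=v-\bar v$ satisfies $\|w\|_1\le6m$, and $\sigma(w)$ is known.

Suppose that $w\bmod2^j$ is known, and let $w'$ be its representative with entries in $(-2^{j-1},2^{j-1}]$. The integer vector $(w-w')/2^j$ is nonzero only where $|w_i|\ge2^{j-1}$, hence in at most $12m/2^j$ places. Its binary syndrome under $M_j$ is determined by $M_jw\bmod2^{j+1}$. Decoding that syndrome gives $w\bmod2^{j+1}$. After the last level, $w$ is determined. ∎

### 3.2 Choice of Coordinates

The next lemma is the standard covering proof of Milman's quotient-of-subspace theorem, with the failure probability made explicit.

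**Lemma 8.** *Let $A\subset\mathbb R^m$, $m\ge3$, be a symmetric convex body with $I/2\preceq\operatorname{Cov}(A)\preceq I$. Rotate $A$ uniformly at random. Write points as $(x',x'',x''')$, where the first and last parts have dimension $k=\lfloor m/3\rfloor$. With probability at least $1-2\eta$, the body*
$$A''=\{x'':(0,x'',x''')\in A\text{ for some }x'''\}$$
*lies between two centered balls of known radii whose ratio is $O(\eta^{-2/k})$.*

*Proof.* For symmetric convex bodies $A$ and $D$, take a maximal family of disjoint translates of $A\cap D$ centered in $A$. It shows that $A$ is covered by at most $\operatorname{vol}(2A)/\operatorname{vol}(A\cap D)$ translates of $2D$.

Take $D=\sqrt{2m}\,B_2$. By Markov's inequality, $D$ contains half the volume of $A$. So $2^{m+1}$ translates of $2D$ cover $A$, and consequently $\operatorname{vol}(A+D)\le2^{O(m)}$.

By (F3), $\operatorname{vol}(A)\ge2^{-O(m)}$, and so $\operatorname{vol}(A^\circ)\le2^{O(m)}m^{-m}$. Also by (F3),
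$$\operatorname{vol}(A^\circ\cap D^\circ)\ge\operatorname{vol}((A+D)^\circ)\ge2^{-O(m)}m^{-m}.$$
Thus $2^{O(m)}$ translates of $2D^\circ$ cover $A^\circ$.

Now consider any set covered by $2^{O(m)}$ balls of radius $R$. Since $k\ge m/5$, a random rank-$k$ orthogonal projection $P$ satisfies $\Pr[|Pz|\le\alpha|z|]\le(C\alpha)^k$ for every fixed $z\ne0$. A ball centered at $z$ meets $\ker P$ only if $|Pz|\le R$.

Choose $\rho=C'\eta^{-1/k}$ with $C'$ a large constant. By a union bound, with probability at least $1-\eta$, no ball with $|z|\ge(\rho-1)R$ meets $\ker P$. The section of the set by $\ker P$ then lies in $\rho RB_2$.

Applying this to both covers gives
$$A\cap\{x'=0\}\subseteq2\rho D,\qquad A^\circ\cap\{x'''=0\}\subseteq2\rho D^\circ .$$
The first inclusion bounds $A''$ from outside. By duality, the second says that the projection of $A$ onto $(x',x'')$ contains the ball of radius $\sqrt{2m}/(2\rho)$. This bounds $A''$ from inside. The ratio of the radii is $4\rho^2$. ∎

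**Lemma 9.** *In randomized polynomial time, with failure probability at most $2^{-d^{1/3}}$, one can find linear coordinates $x=(x^1,\dots,x^J)$, with $x^j\in\mathbb R^{d_j}$, and numbers $\rho_j\ge1$, such that the bodies*
$$K_j=\{x^j:x\in K,\ x^1=\dots=x^{j-1}=0\}$$
*satisfy*
$$\sqrt{d_j}\,B_2\subseteq K_j\subseteq\rho_j\sqrt{d_j}\,B_2,\qquad \sum_jd_j\ln\frac{\rho_jd}{d_j}=O(d).\tag{1}$$

*Proof.* Put $\eta=2^{-d^{1/3}}/(3d)$ and begin with $A=K$. Normalize the covariance of $A$ by (F2), with failure probability $\eta$. If $A$ has dimension at most two, it forms one block, with $\rho_j=O(1)$ after scaling.

Otherwise apply Lemma 8, and make the suitably scaled middle part a block. Recurse on the projection of $A$ onto $x'$ to obtain the blocks before it. Recurse on the section $A\cap\{x'=x''=0\}$ to obtain the blocks after it. In both cases the bodies $K_j$ of the subproblem are exactly those of $A$. This proves the inclusions.

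Each body in the recursion is a linear image of a section of $K$. Its norm is therefore evaluated by a single application of (F1), at any depth.

At depth $\ell$ there are at most $2^\ell$ bodies, each of dimension at most $d/3^\ell$. Hence $J\le2d^{2/3}$ and
$$\sum_jd_j\ln(d/d_j)\le\sum_\ell(2/3)^\ell d\,(1+\ell\ln3)=O(d).$$
Lemma 8 gives $d_j\ln\rho_j=O(d_j+\ln(1/\eta))$, and these terms also sum to $O(d)$. The total failure probability is at most $3d\eta$. ∎

In these coordinates, put $\alpha_j=d_j/(4d)$ and $m_j=\lceil\rho_j/\alpha_j\rceil$. Let $\sigma_j$ be the map of Lemma 7 in dimension $d_j$. Define
$$\Lambda=\bigoplus_j\alpha_j\mathbb Z^{d_j},\qquad\Lambda'=\bigoplus_j\alpha_jm_j\ker\sigma_j .$$
By (1), the index is $2^{O(d)}$.

### 3.3 Encoding Procedure

Rounding all coordinates at once could produce an error of large norm. We instead round one block at a time and let the later blocks compensate.

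**Algorithm 1.** For $j=1,\dots,J$:

1. Consider rounding each coordinate of $x^j/\alpha_j$ up exactly when its fractional part exceeds a common uniform threshold in $[0,1)$. This gives at most $d_j+1$ possible displacements $w_k$ of $x^j$, with probabilities $\pi_k$.
2. For each $k$, find $v_k\in\mathbb R^d$ whose earlier blocks vanish, whose $j$th block is $w_k$, and whose norm is at most $2\alpha_j$.
3. Draw $k$ with probability $\pi_k$, and add $v_k-\sum_l\pi_lv_l$ to $x$.

*Proof of Theorem 1(1).* We have $|w_k|\le\alpha_j\sqrt{d_j}$. By (1), a suitable $v_k$ of norm at most $\alpha_j$ exists, so (F1) implements step 2.

Since $\sum_l\pi_lw_l=0$, step 3 places block $j$ on its grid and leaves earlier blocks unchanged. The step has conditional mean zero and norm at most $4\alpha_j=d_j/d$. The final point therefore lies in $\Lambda$, is unbiased, and is within distance $1$ of the input. ∎

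### 3.4 Decoding Procedure

*Proof of Theorem 1(2).* Write $z^j/\alpha_j=r_j+qm_js_j$, where $r_j\in\{0,\dots,qm_j-1\}^{d_j}$ and $s_j\in\mathbb Z^{d_j}$. The label is $(r_j,\sigma_j(s_j))_j$. It identifies the coset modulo $q\Lambda'$. By (1), its length is
$$\sum_jd_j\big(\log_2(qm_j)+O(1)\big)=d\log_2q+O(d).$$

Suppose that $z^1,\dots,z^{j-1}$ have been recovered. By (F1), find $\hat z$ with these same initial blocks and $\|\hat z-x\|\le2q$. This is possible because $z$ itself is within $q$ of $x$.

The vector $z-\hat z$ lies in $3qK$ and its first $j-1$ blocks vanish. By (1),
$$|z^j-\hat z^j|\le3q\rho_j\sqrt{d_j}.$$
Hence $(\hat z^j/\alpha_j-r_j)/(qm_j)$ is within Euclidean distance $3\sqrt{d_j}$ of $s_j$, and so within $\ell_1$ distance $3d_j$. Lemma 7 recovers $s_j$, and thus $z^j$. ∎

## 4 Mean Estimation Algorithms

*Proof of Corollary 2.* We use the star protocol of [1]. Scale the lattices by $\epsilon=y/(2q)$, and use labels with modulus $2q+2$.

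Each machine rounds its input and sends the label to a uniformly random leader. The leader decodes using its own input, averages the $n$ rounded points, and rounds the average to a point $z$. It sends the label of $z$ to all machines.

Every transmitted point is within $y+2\epsilon=(2q+2)\epsilon$ of every input, so all decodings succeed. We have $\mathbf Ez=\mu$ and $\|z-\mu\|\le2\epsilon=y/q$. There are fewer than $2n$ messages, each of $O(d\log q)$ bits, and all machines have the same expected load. ∎

*Proof of Corollary 3.* Scale the norm so that $\|(1,\dots,1)\|=1$. Convexity and symmetry give $\|x\|_1/d\le\|x\|\le\|x\|_\infty$. Take $\Lambda=\mathbb Z^d$ and $\Lambda'=\ker\sigma$.

Unbiased coordinatewise rounding has error at most $1$. Label $z=r+qs$ by $(r,\sigma(s))$, where $r=z\bmod q$. If $\|z-x\|\le q$, then $\|s-(x-r)/q\|_1\le d$, and Lemma 7 applies. ∎

## 5 Concentration of Conditional Information

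To remove the constant factor, we will search exhaustively within blocks of $O(\log d)$ coordinates. The lattice in a block is fixed in advance, but the conditional law of the block depends on all earlier coordinates. The next lemma shows that the effective volume of this law is nevertheless predictable.

**Lemma 10.** *Let $(T,Y)\in\mathbb R^a\times\mathbb R^\ell$ have a log-concave density $f$, and put $\xi=-\ln f(Y\mid T)-h(Y\mid T)$. For all $r>0$ and $0<s\le1/2$,*
$$\Pr[|\xi|\ge r]\le2\exp(-sr/2+\ell s^2).$$
*In particular, the bound does not depend on $a$.*

*Proof.* Let $p$ be the density of $T$. Put $\beta_\pm=1\pm s$ and
$$\varphi_\pm(t)=\mathbf E\big[e^{\mp s\xi}\mid T=t\big]^{1/\beta_\pm}.$$
Fix $t_+,t_-$ with $p(t_\pm)>0$, and let $t=(\beta_+t_++\beta_-t_-)/2$. By log-concavity,
$$f\Big(t,\frac{y_++y_-}2\Big)\ge\prod_\pm f(t_\pm,y_\pm/\beta_\pm)^{\beta_\pm/2}.$$
Apply (F4) in the variable $y$, with weights $1/2$:
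$$p(t)\ge\prod_\pm\Big(\beta_\pm^\ell\int f(t_\pm,y)^{\beta_\pm}dy\Big)^{1/2}
=(1-s^2)^{\ell/2}\prod_\pm\big(p(t_\pm)\varphi_\pm(t_\pm)\big)^{\beta_\pm/2}.$$
In the equality, the two factors $e^{\mp s\,h(Y\mid T)}$ cancel. Now apply (F4) in the variable $t$, with weights $\beta_\pm/2$:
$$\prod_\pm\big(\m athbf E\varphi_\pm(T)\big)^{\beta_\pm}\le(1-s^2)^{-\ell}.$$
By Jensen's inequality, $\ln\mathbf E\varphi_\pm\ge\mathbf E\ln\varphi_\pm\ge\mp s\,\mathbf E\xi/\beta_\pm=0$. Both factors are therefore at least $1$, so each is at most $(1-s^2)^{-\ell}$.

Put $\kappa=e^{-sr}(1-s^2)^{-\ell}$. We may assume $\kappa\le1$. Markov's inequality gives
$$\Pr[\mp\xi\ge r\mid T]\le\min\big\{1,\ e^{-sr}\varphi_\pm(T)^{\beta_\pm}\big\}.$$
For $\beta_-<1$, the expectation of the right side is at most $\kappa$, by concavity. For $\beta_+>1$, it is at most $\kappa^{1/\beta_+}$, because $\min\{1,u\}\le u^{1/\beta_+}$. Both bounds are at most $\sqrt\kappa\le\exp(-sr/2+\ell s^2)$. ∎

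## 6 Quantization at the Exact Rate

Set $\tau=C_1\delta^{-1}\ln d$ and $b=\lceil3\tau/\delta\rceil$, where $C_1$ is a sufficiently large constant depending on $c$. Partition the indices into consecutive *blocks* of lengths between $b$ and $2b$. A *window* is a nonempty interval of indices inside one block.

Let $X$ have log-concave density $f$. Let $h_i$ be an estimate of $h(X_i\mid X_{<i})$ with error at most $1/d$. Call a prefix $x_{\le j}$ *typical* if every window $I\subseteq[1,j]$ satisfies
$$\Big|\sum_{i\in I}\big(-\ln f(x_i\mid x_{<i})-h_i\big)\Big|\le\tau.\tag{2}$$

Marginals of $X$ are log-concave, and windows have length at most $8\tau/\delta$. Apply Lemma 10 with $s=\delta/32$ and $r=\tau-2$, and take a union bound over the windows:
$$\Pr[X\text{ is not typical}]\le\eta:=3d^2e^{-\delta\tau/128}.\tag{3}$$
This remains true for any threshold in $[\tau-1,\tau]$ in (2). The choice of $C_1$ makes $\eta$ an arbitrarily small inverse polynomial.

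### 6.1 Random Triangular Lattices

**Definition 11.** A *random triangular lattice* with diagonal $a_1,\dots,a_d>0$ is $\Lambda=G\mathbb Z^d$, where $G$ is block diagonal and lower triangular with $G_{ii}=a_i$. The entries $G_{li}$ with $l>i$ in the same block are independent, and $G_{li}$ is uniform modulo $a_l$.

Write $g_i=h_i-\ln a_i$ and $g(I)=\sum_{i\in I}g_i$. We always require $g(I)\le O(\tau)$ for every window. The lattice is:

- *fine for $X$* if $g(I)\ge3\tau$ for every window that begins its block;
- *coarse for $X$* if $g(I)\le-3\tau$ for every window that ends its block.

We will use one averaging identity. Fix $x$, a window $[i,j]$ and an integer $k\ne0$. Let $S$ be the set of prefixes $y_{\le j}$ of points $y\in x+\Lambda$ with $y_{<i}=x_{<i}$ and $y_i=x_i+ka_i$. For every nonnegative function $\phi$,
$$\mathbf E_G\sum_{y_{\le j}\in S}\phi(y_{\le j})
=\frac1{a_{i+1}\cdots a_j}\int\phi(x_{<i},x_i+ka_i,w)\,dw.\tag{4}$$
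Indeed, for $i<l\le j$, coordinate $l$ ranges over a grid of spacing $a_l$ whose offset includes $kG_{li}$. These terms are independent and uniform modulo $a_l$. Averaging them in the order $l=j,\dots,i+1$ turns each grid sum into an integral.

**Algorithm 2.** Given a coset of $\Lambda$, process the blocks in order. In each block, list all typical extensions of the current prefix that are consistent with the coset, adding one coordinate at a time.

- *To encode*, choose one extension with probability proportional to its conditional density.
- *To decode*, choose the extension if it is unique.

If there is no permitted choice, report failure.

### 6.2 Decoding and Encoding Guarantees

**Lemma 12.** *Suppose that $\Lambda$ is coarse for $X$ and independent of $X$. On input $X+\Lambda$, the decoder returns $X$ except with probability $\eta+de^{-\tau}$.*

*Proof.* Fix a typical $x$ and a window $[i,j]$. We count typical prefixes of length $j$ in $x+\Lambda$ that first differ from $x$ at index $i$.

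The set where $f(\cdot\mid x_{<i})\ge e^{-h_i-\tau}$ is an interval of length at most $e^{h_i+\tau}$, and it contains $x_i$. So at most $e^{g_i+\tau}$ nonzero values of $k$ are possible.

For each such $k$, the typical continuations through index $j$ have volume at most $\exp(\tau+\sum_{i<l\le j}h_l)$. By (4), the expected number of these prefixes is at most
$$e^{g([i,j])+2\tau}.\tag{5}$$
When $j$ ends the block, this is at most $e^{-\tau}$. Sum over $i$ and use (3). ∎

**Lemma 13.** *Suppose that $\Lambda$ is fine for $X$, and let $X'$ be the encoder's output on a uniformly random coset. Then $(G,X')$ is within total variation $O(\sqrt{\eta+de^{-\tau}})$ of the pair $(G,X)$ with $X$ independent of $G$.*

*Proof.* Consider a block $Q$ and a typical prefix preceding it. Give each typical extension a weight equal to its conditional density times $\prod_{l\in Q}a_l$. For typical $x$, let $W_Q(G,x)$ be the total weight of the extensions in $x+\Lambda$ that agree with $x$ before $Q$.

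The part of the coset belonging to $Q$ is uniform on a torus of volume $\prod_{l\in Q}a_l$, independently of the other blocks. Given $G$, the output therefore has density
$$f(x)\,\mathbf 1\{x\text{ typical}\}/W(G,x),\qquad W=\prod_QW_Q,\tag{6}$$
and the remaining probability is that of failure.

We next bound $\mathbf E_GW_Q$. The weight of $x$ itself is at most $e^{\tau-g(Q)}\le e^{-2\tau}$.

Consider the extensions that first differ from $x$ at $i\in Q$. A nonnegative unimodal function $\psi$ satisfies $a\sum_k\psi(u+ka)\le\int\psi+a\sup\psi$. Apply this to $\psi=\min\{f(\cdot\mid x_{<i}),e^{\tau-h_i}\}$, and average the later coordinates by (4). The expected weight of these extensions is at most
$$\Big(\prod_{l\in Q,\ l<i}a_lf(x_l\mid x_{<l})\Big)\big(1+e^{\tau-g_i}\big).$$
If $i$ begins the block, this is at most $1+e^{-2\tau}$. Otherwise, (2) and fineness bound it by
$$e^{\tau-g(Q\cap[1,i-1])}+e^{2\tau-g(Q\cap[1,i])}\le2e^{-\tau}.$$
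Thus $\mathbf E_GW_Q\le1+2|Q|e^{-\tau}$. The blocks of $G$ are independent, so $\mathbf E_GW\le1+4de^{-\tau}$.

Now take expectations with $X$ independent of $G$, and let $\mathbf 1$ indicate that $X$ is typical. The total mass of (6) is at most one, so $\mathbf E[\mathbf 1/W]\le1$. Hence
$$\mathbf E\Big[\mathbf 1\frac{(W-1)^2}W\Big]
=\mathbf E[\mathbf 1W]-2\,\mathbf E[\mathbf 1]+\mathbf E[\mathbf 1/W]
\le4de^{-\tau}+2\eta .$$
By (6), the total variation distance is at most $\eta+\mathbf E[\mathbf 1(1-1/W)_+]$. Finally, use $(1-1/W)_+\le|W-1|/\sqrt W$ and Cauchy–Schwarz. ∎

### 6.3 Running Time

**Lemma 14.** *In the settings of Lemmas 12 and 13, Algorithm 2 can be implemented in time $d^{O(1/\delta)}$, with any prescribed inverse-polynomial additional error.*

*Proof.* **List sizes.** In the encoder, the coset in the current block is uniform. The expected list size after an initial window $I$ is therefore at most $e^{g(I)+\tau}$. In the decoder, (5) bounds the expected list size as long as $X$ is typical and the earlier blocks are correct. Both expectations are $d\,e^{O(\tau)}$. By Markov's inequality, we may abort when a list exceeds $d^{O(1/\delta)}$.

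**Finding the next coordinate.** Put $m=e^{-h_i-\tau}$. A one-dimensional log-concave density that is at least $m$ at a point $u$ is at most $m/e$ at $u\pm e/m$, because its total mass is one. Log-concavity then bounds its mass at distance more than $t$ from $u$ by $O(e^{-mt/e})$.

So one sample of the next coordinate, conditioned on the prefix, lies within $O(m^{-1}\ln(1/\gamma))$ of every admissible value, except with probability $\gamma$. Scanning this interval visits $e^{O(\tau)}\ln(1/\gamma)$ grid points.

**Numerical approximation.** Conditional densities are ratios of integrals of log-concave functions. By (F2), we can sample from them and evaluate them to relative error $\gamma$. The estimates $h_i$ are empirical averages of $-\ln f(X_i\mid X_{<i})$. Lemma 10 shows that polynomially many samples suffice.

To make the tests in (2) stable, draw their threshold uniformly from $[\tau-1,\tau]$, independently for each block. All preceding bounds hold for every such choice. The tests made in a block are among those that threshold $\tau$ would cause. There are $d^{O(1/\delta)}$ of these, and they do not depend on the new threshold.

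An evaluation error changes any one test with probability $O(\gamma)$. It changes the encoder's selection law by $O(\gamma)$ in total variation. Taking $\gamma=d^{-C_2/\delta}$, with $C_2$ large, couples the implementation to the exact algorithm with the required probability. ∎

### 6.4 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Let $X$ have density proportional to $\exp(-M(\|x\|-1)_+)$, with $M=d^{c+2}$. Radial integration shows that $X$ is within total variation $O(d/M)$ of the uniform law on $K$. It also gives $h(X)=\ln\operatorname{vol}(K)+O(d/M)$.

Set $\ln a_i=h_i$, but subtract $3\tau$ at the first index of each block and add $3\tau$ at the last. Then
$$\ln\det\Lambda=\sum_ih_i=\ln\operatorname{vol}(K)+O(1).$$
Scaling $X$ by $e^{\pm\delta}$ adds $\pm\delta$ to every $h_i$. Since $\delta b\ge3\tau$, the lattice is fine for $e^\delta X$ and coarse for $e^{-\delta}X$.

For the first task, encode the coset $-x+\Lambda$ and add the result to $x$. For the second, decode the coset $w+\Lambda$. Lemmas 12–14 give the guarantees. ∎

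*Proof of Theorem 5.* Let $h_i$ and $h_i'$ be the entropy estimates for $N$ and $Z+N$. The latter vector is a marginal of the log-concave pair $(Z+N,N)$, so (F2) applies to it. Conditioning also on $Z$ gives
$$h\big((Z+N)_i\mid(Z+N)_{<i}\big)\ge h(N_i\mid N_{<i}).$$
Therefore the numbers $\Delta_i=(h_i'-h_i)_+/\ln2$ sum to $(h(Z+N)-h(N))/\ln2+O(1)$.

**The lattices.** Set $\ln a_i=h_i$, subtracting $3\tau$ at the first index of each block. Set
$$k_i=\Big\lceil\sum_{l\le i}\Delta_l\Big\rceil-\Big\lceil\sum_{l<i}\Delta_l\Big\rceil,$$
adding $\lceil(6\tau+1)/\ln2\rceil$ at the last index of each block. Put $q_i=2^{k_i}$.

Draw each free entry $G_{li}$ uniformly from $[0,a_lq_l)$. Then both
$$\Lambda=G\mathbb Z^d\qquad\text{and}\qquad\Lambda'=G\operatorname{diag}(q_i)\mathbb Z^d$$
are random triangular lattices. The first is fine for $N$. For every window $I$,
$$\sum_{i\in I}\big(h_i'-\ln(a_iq_i)\big)\le3\tau+\ln2-(6\tau+1)\mathbf 1\{I\text{ ends its block}\},$$
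so the second is coarse for $Z+N$.

**The protocol.** The machines share $G$ and a shift $w$ that is uniform modulo $\Lambda$. Machine $u$ encodes the coset $w-x_u+\Lambda$ and obtains $N'$, with
$$x_u+N'=w+Gz,\qquad z\in\mathbb Z^d.$$
It sends $z_i\bmod q_i$ for every $i$. Machine $v$ now knows $x_u-x_v+N'$ modulo $\Lambda'$. It decodes this coset and adds $x_v$.

The encoder's coset is uniform whatever the inputs are, so $(G,N')$ is independent of them. By Lemma 13, we may replace $N'$ by a copy of $N$ that is also independent of $G$, at an inverse-polynomial cost in total variation. Lemma 12 then shows that the output is $x_u+N'$, except with inverse-polynomial probability. Lemma 14 gives the running time.

The message length is
$$\sum_ik_i=\sum_i\Delta_i+O(1+\tau d/b)=\frac{h(Z+N)-h(N)}{\ln2}+O(\delta d).$$
Rescaling $\delta$ completes the proof. ∎

## 7 Lower Bound

*Proof of Theorem 6.* Take $x_v=0$ and $x_u=Z$. Call a pair $(z,w)$ *good* if
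$$f_N(w-z)\ge e^{-h(N)-r}\qquad\text{and}\qquad f_{Z+N}(w)\le e^{-h(Z+N)+r}.$$
Apply Lemma 10 without conditioning, with $r=8\sqrt d$ and $s=r/(4d)$. The pair $(Z,Z+N)$ is then good with probability at least $1-4e^{-4}>0.9$. So $(Z,\hat x)$ is good with probability at least $0.4$.

Fix $w$ satisfying the second inequality. Since $\mathbf Ef_N(w-Z)=f_{Z+N}(w)$, Markov's inequality gives
$$\Pr[(Z,w)\text{ is good}]\le e^{h(N)-h(Z+N)+2r}.$$
Once all coins are fixed, a $k$-bit protocol has at most $2^k$ possible outputs. Hence $0.4\le2^ke^{h(N)-h(Z+N)+2r}$, which is the claim. ∎

## 8 Conclusions

The communication bounds that Davies et al. obtained from the existence of good lattices can be met in polynomial time in every norm. For log-concave inputs and errors, the leading constant can be approached in polynomial time as well.

The results have three limits:

- The worst-case theorem uses a nested pair. It does not give a single lattice with bounded covering-to-packing ratio and exact closest-point search, as sought in [11].
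- The exact rate is proved for random input differences. For adversarial differences, an additive $O(d)$ bits remain.
- Apart from Corollary 3, the algorithms rely on general convex optimization and sampling, and we have not optimized or tested their running times.

## References

1. P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, D. Alistarh. New bounds for distributed mean estimation and variance reduction. ICLR 2021; arXiv:2002.09268.
2. C. A. Rogers. A note on coverings and packings. *J. London Math. Soc.*, 1950.
3. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
4. L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS 2006.
5. R. Kannan, L. Lovász, M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures & Algorithms*, 1997.
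6. S. Artstein-Avidan, A. Giannopoulos, V. Milman. *Asymptotic Geometric Analysis, Part I.* AMS, 2015.
7. B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.
8. O. Ordentlich, O. Regev, B. Weiss. New bounds on the density of lattice coverings. *J. Amer. Math. Soc.*, 2022.
9. H. Li, X. Liu. Nearly sharp bounds for lattice coverings by convex bodies. arXiv:2607.28429.
10. D. Dadush. A deterministic polynomial space construction for ε-nets under any norm. Preprint, 2013.
11. D. Micciancio. Almost perfect lattices, the covering radius problem, and applications to Ajtai's connection factor. *SIAM J. Comput.*, 2004.
12. L. Ducas, C. Pierrot. Polynomial time bounded distance decoding near Minkowski's bound in discrete logarithm lattices. *Des. Codes Cryptogr.*, 2019.
13. E. Mook, C. Peikert. Lattice (list) decoding near Minkowski's inequality. *IEEE Trans. Inf. Theory*, 2022.
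14. E. Kirshanova, E. Malygina. Construction-D lattice from Garcia–Stichtenoth tower code. *Des. Codes Cryptogr.*, 2024.
15. P. Mayekar, S. Jha, A. T. Suresh, H. Tyagi. Wyner–Ziv estimators for distributed mean estimation with side information and optimization. arXiv:2011.12160.
16. J. H. Conway, N. J. A. Sloane. *Sphere Packings, Lattices and Groups.* Springer, 1999.
17. R. Zamir, S. Shamai, U. Erez. Nested linear/lattice codes for structured multiterminal binning. *IEEE Trans. Inf. Theory*, 2002.
18. L. Liu, Y. Yan, C. Ling, X. Wu. Construction of capacity-achieving lattice codes: polar lattices. *IEEE Trans. Commun.*, 2019.
19. R. M. Fano. A heuristic discussion of probabilistic decoding. *IEEE Trans. Inf. Theory*, 1963.
20. E. C. Song, P. Cuff, H. V. Poor. The likelihood encoder for lossy compression. *IEEE Trans. Inf. Theory*, 2016.
21. S. Bobkov, M. Madiman. Concentration of the information in data with log-concave distributions. *Ann. Probab.*, 2011.
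22. M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.
23. I. Bárány, Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.*, 1987.
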